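# Minimax Dynamic Regret under Varying Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization against a comparator that may travel a total distance $P$. The domain is a Euclidean convex set of diameter $D$, and the losses are $G$-Lipschitz. Their strong convexity parameters $H_t\in[0,G/(2D)]$ vary arbitrarily and are revealed to the player. We first determine the minimax regret, up to universal constants, for every sequence $(H_t)$ and every $P$ known in advance. We then find the worst-case cost of adaptation for a known horizon $T$. If the curvature is revealed online, the best factor by which a player can approach the minimax regret is $\Theta(\log\log T)$, whereas a constant suffices for a fixed comparator. If $P$ is unknown as well, the best factor is $\Theta(\log^{2/3}T)$. The algorithms are deterministic and use one gradient and one projection per round. The lower bounds hold for randomized players who see the whole loss.

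## 1 Introduction

In round $t$ of an online convex game, a player picks $x_t$ from a compact convex set $K\subset\mathbb R^n$ and pays $f_t(x_t)$ for a convex function $f_t$. When the environment drifts, the natural benchmark is a moving point. This leads to the *dynamic regret* of Zinkevich [1],

$$\mathcal R_T(P)=\sum_{t=1}^T f_t(x_t)-\min\Big\{\sum_{t=1}^T f_t(u_t)\ :\ u_t\in K,\ \sum_{t<T}\|u_{t+1}-u_t\|\le P\Big\}.$$

For $P=0$ the effect of curvature is well understood. Bartlett, Hazan and Rakhlin [2] let each loss have its own strong convexity parameter $H_t$. Their Adaptive Online Gradient Descent covers the rates from $\log T$ to $\sqrt T$, and its bound is within a constant factor of the bound tuned with knowledge of the whole sequence. Charikar, Pabbaraju and Tewari [3] proved a matching lower bound for prescribed curvature sequences.

For $P>0$, the known results concern the two extremes. With convex losses the optimal regret is of order $\sqrt{T(1+P)}$ [4]. When all losses share a positive curvature bound, Baby and Wang [5, 6] obtained the rate $T^{1/3}P^{2/3}$, up to logarithms and dimension factors. Recent reductions derive such bounds from switching or interval regret [7, 8]. We know of no earlier characterization for general curvature sequences.

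Two questions arise. How much is a given sequence of curvatures worth when the comparator moves? And can a player collect that amount without knowing the sequence in advance? The partial sums of the $H_t$, which govern the static case, no longer suffice. A moving comparator can stay near the player in curved rounds and leave in flat ones, so the arrangement of the curvature matters.

Our method is to restart whenever the sum of recent gradients becomes large, say of order $\mu$. Between restarts, a unit of comparator movement then costs $O(\mu)$. Each restart is made from the curvature-weighted average of the preceding predictions, and it is expensive only if those rounds had little curvature. The player covers this expense by adding to its prediction a bet that pays off when a restart comes early.

We now state the results. By rescaling, assume that $K$ has diameter $1$ and that the subgradients $\nabla_t$ of $f_t$ at $x_t$ have norm at most $1$. For general $G$ and $D$, replace $H_t$ by $DH_t/G$ and $P$ by $P/D$, and multiply the regret by $GD$. Each $f_t$ is $1$-Lipschitz and $H_t$-strongly convex, so that

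$$f_t(u)\ge f_t(x_t)+\nabla_t^\top(u-x_t)+\tfrac{H_t}{2}\|u-x_t\|^2\qquad(u\in K).\tag{1}$$

Throughout, $T\ge16$, $0\le P\le T$ and $H=(H_1,\dots,H_T)\in[0,\frac12]^T$. The Lipschitz condition already forces $H_t\le2$, so the last restriction gives up a factor of at most $4$ in curvature.

Let $V(H,P)$ be the smallest worst-case expected value of $\mathcal R_T(P)$ for a player who knows $H$ and $P$ in advance, may randomize, and sees each $f_t$ in full after predicting. The worst case is over loss sequences fixed before play.

For an interval of rounds $I$, write $H_I=\sum_{t\in I}H_t$ and $H_{1:t}=H_{[1,t]}$. We read $a/0$ as $\infty$ for $a>0$. For $\mu\ge1$, $r\in[0,1]$ and an interval $W$, define

$$L_{\mu,r}(W)=\max_{\mathcal I}\sum_{I\in\mathcal I}e^{-\mu^2/|I|}\min\Big\{r,\frac{\mu}{H_I}\Big\},$$

where $\mathcal I$ ranges over families of disjoint subintervals of $W$, each of length at least $\mu$. With $\rho=\min\{1,P\}$, put

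$$S=\sum_{t=1}^T\frac1{\sqrt t+H_{1:t}},\qquad M=\sup_{\mu\ge1}\ \mu\min\big\{P,\ L_{\mu,\rho}([1,T])\big\}.$$

The term $S$ is the static rate. To interpret $M$, note that random gradients sum to about $\mu$ on $I$ with probability about $e^{-\mu^2/|I|}$. The comparator can then profitably move a distance $\min\{\rho,\mu/H_I\}$, and it gains about $\mu$ per unit of movement until its budget is spent.

Let $\Pi_K$ be Euclidean projection. Let $\bar x_W=\sum_{t\in W}H_tx_t/H_W$, taken to be any point of $K$ if $H_W=0$.

---
**Algorithm 1** Adaptive restarts

---
Input: $P$, and a betting rule from Lemma 3.1 with its parameter $J$. Set $A=3\cdot10^6$.

For phases $i=0,1,2,\dots$, until $T$ rounds have been played:

1. Let $t_i$ be the number of rounds played so far. Set $\mu_i=2^i$, $m_i=J\mu_i$, $r_i=\min\{1,\max\{P,m_i/H_{1:t_i}\}\}$ and $b_i=m_i\max\{P,r_i\}$. Set $c_i=p_i=0$, and set the anchor to $z=\bar x_{[1,t_i]}$.
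2. Run one epoch $W$ of the betting rule with parameters $(\mu_i,r_i)$. In each round, take its bet $w_t$, predict $x_t=\Pi_K(z+Aw_t)$, and pass it the corrected gradient $g_t$ of Section 2.
3. Let $c_W=m_i\min\{r_i,m_i/H_W\}$. Add $c_W$ to $c_i$, and add $c_W+\sum_{t\in W}g_t^\top w_t$ to $p_i$.
4. Set $z=\bar x_W$ if $r_i=1$ or $H_W\ge m_i/r_i$. Otherwise set $z=\bar x_{[1,t_i]}$.
5. End the phase if $p_i\ge b_i$ or $c_i\ge40b_i$. Otherwise return to step 2.
---

Below, $c$ and $C$ without subscripts denote positive universal constants, which we have not tried to optimize. All statements hold for every $K$ of diameter $1$, in every dimension.

**Theorem 1.1.** *For all $H\in[0,\frac12]^T$ and $0\le P\le T$,*
$$c\,(S+M)\le V(H,P)\le C\,(S+M).$$

The next theorem shows that the constant-factor adaptivity of [2] does not extend to moving comparators, and it identifies the loss.

**Theorem 1.2.** *Given $T$ and $P$, and learning $H_t$ only after round $t$, Algorithm 1 guarantees*
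$$\mathcal R_T(P)\le C\ln\ln T\cdot V(H,P).$$
*Conversely, let $T$ be large. For any player who learns $H_t$ no earlier than the start of round $t$, there are $H$ and losses with $\mathbb E\,\mathcal R_T(1)\ge c\ln\ln T\cdot V(H,1)$.*

**Theorem 1.3.** *Given $T$, and learning $H_t$ only after round $t$, Algorithm 2 of Section 5 guarantees, for all $P$ simultaneously,*
$$\mathcal R_T(P)\le C(\ln T)^{2/3}\,V(H,P).$$
*Conversely, for large $T$ there is a sequence $H$ on which no player, even one who knows $H$, guarantees $\mathbb E\,\mathcal R_T(P)\le c(\ln T)^{2/3}V(H,P)$ for all $P$.*

Several ingredients come from earlier work. Restarting from an average is familiar in strongly convex optimization [9], and data-driven restarts were used for drifting sequences in [10]. The correspondence between tail bounds and regret inequalities is developed in [11]. Other borrowed ideas are credited where they are used.

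## 2 Preliminary results

Both algorithms form a point $y_t\in\mathbb R^n$ and predict $x_t=\Pi_K(y_t)$. We remove the constraint by the reduction of [12, 13]. Let $\nu_t$ be the unit vector along $y_t-x_t$, or $0$ if the two points agree. The *corrected gradient* is
$$g_t=\nabla_t-\min\{0,\nabla_t^\top\nu_t\}\,\nu_t .$$
Then $\|g_t\|\le1$ and $g_t^\top\nu_t\ge0$. Since $\nu_t^\top(x_t-u)\ge0$ for $u\in K$, we have $\nabla_t^\top(x_t-u)\le g_t^\top(x_t-u)\le g_t^\top(y_t-u)$.

Fix a comparator $(u_t)$ of path length at most $P$, with $u_{T+1}=u_T$. Write
$$d_t=\|x_t-u_t\|,\qquad E_W=\sum_{t\in W}H_td_t^2,\qquad E=E_{[1,T]},\qquad P_W=\sum_{t\in W}\|u_{t+1}-u_t\|.$$
By (1), the regret $R$ against this comparator satisfies

$$R\le\sum_{t=1}^T g_t^\top(y_t-u_t)-\tfrac12E.\tag{2}$$

Suppose that $W$ starts at round $s$, and that the sums of $g_t$ over its initial segments have norm at most $m$. Sums over final segments then have norm at most $2m$. Summation by parts gives, for any $z$,

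$$\sum_{t\in W}g_t^\top(z-u_t)\le\Big\|\sum_{t\in W}g_t\Big\|\,\|z-u_s\|+2mP_W.\tag{3}$$

Let $\bar d_W=\sum_{t\in W}H_td_t/H_W$, with $\bar d_W=1$ if $H_W=0$. Then $\bar d_W\le1$, and for every $s$,

$$\|\bar x_W-u_s\|\le\bar d_W+\max_{t\in W}\|u_t-u_s\|.\tag{4}$$

The first lemma pays for $\bar d_W$ out of the negative term in (2).

**Lemma 2.1.** *(i) For $a>0$, we have $a\bar d_W\le\frac18E_W+2a\min\{1,a/H_W\}$.*

*(ii) Let $t_0\le t_1\le\cdots$, let $a_i\ge0$, and let $A_i>0$ satisfy $A_i\ge\sum_{j\le i}a_j$. Then*
$$\sum_ia_i\bar d_{[1,t_i]}\le\tfrac18E+4\sum_ia_i\min\{1,A_i/H_{1:t_i}\}.$$

*Proof.* Part (i) follows from $\bar d_W\le1$ and from $d_tq\le d_t^2/8+2q^2$ with $q=a/H_W$.

For (ii), use $\bar d_{[1,t_i]}\le1$ whenever $A_i\ge H_{1:t_i}$, and restrict all sums to the remaining indices. With $q_t=\sum_{i:t_i\ge t}a_i/H_{1:t_i}$, the left side is $\sum_tH_td_tq_t\le\frac18E+2\sum_tH_tq_t^2$. Finally,
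$$\sum_tH_tq_t^2=\sum_{i,j}\frac{a_ia_j}{H_{1:t_{\max(i,j)}}}\le2\sum_i\frac{a_iA_i}{H_{1:t_i}}.\qquad\square$$

A *bet* is a vector $w_t$ chosen before $g_t$ is seen, and its loss is $g_t^\top w_t$. The next lemma is a pathwise form of Pinelis's martingale inequality [14].

**Lemma 2.2.** *Fix a length $k$ and a threshold $a>0$. Let $\theta_s=g_1+\dots+g_s$, where $\|g_s\|\le1$. There are bets such that, for every $s\le k$,*
$$\sum_{t\le s}g_t^\top w_t\le 2e^{-a^2/(2k)}\mathbf 1[a\le k]-\mathbf 1\Big[\max_{t\le s}\|\theta_t\|\ge a\Big].$$

*Proof.* If $a>k$, bet nothing. Otherwise let $\eta=a/k$. For given $\theta$ and $g$, put $\xi=g^\top\theta/\|\theta\|$, with $\xi=0$ if $\theta=0$. Then
$$\|\theta+g\|^2\le\tfrac{1+\xi}2(\|\theta\|+1)^2+\tfrac{1-\xi}2(\|\theta\|-1)^2 .$$
The function $x\mapsto\cosh(\eta\sqrt x)$ is increasing and convex, so
$$\cosh(\eta\|\theta+g\|)\le\cosh(\eta\|\theta\|)\cosh\eta+\xi\sinh(\eta\|\theta\|)\sinh\eta .$$
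The last term is linear in $g$. Hence the potential $\Phi_s=\cosh(\eta\|\theta_s\|)(\cosh\eta)^{k-s}/\cosh(\eta a)$ satisfies $\Phi_s\le\Phi_{s-1}-g_s^\top w_s$, where $w_s$ is a multiple of $\theta_{s-1}$ that is known in advance.

Use these bets until the threshold is reached, and then stop. We have $\Phi_0\le2e^{k\eta^2/2-\eta a}=2e^{-a^2/(2k)}$. Moreover $\Phi_s\ge0$ always, and $\Phi_s\ge1$ when the threshold is reached. $\square$

Multiplying these bets by a *stake* gives an *option*. We call the first term of the bound, times the stake, its *premium*. An option loses at most its premium, and it earns its stake if it is *triggered*, that is, if the threshold is reached.

We also need some elementary estimates. The quantity $L_{\mu,r}$ is superadditive over disjoint intervals. Since $e^{-x}\le\min\{x^{-1},x^{-2}\}$,

$$L_{\mu,r}(W)\le\frac{r|W|}{\mu^2},\qquad\text{and}\qquad L_{\mu,r}(W)\le\frac{|W|}{h\mu^3}\ \text{ if all }H_t\ge h>0.\tag{5}$$

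These give the upper bounds in the next display. The lower bound comes from taking $\mu=1$ and singleton intervals.

$$P/e\le M\le\sqrt{TP},\qquad\text{and}\qquad M\le(TP^2/h)^{1/3}\ \text{ if all }H_t\ge h>0.\tag{6}$$

Jensen's inequality for $h\mapsto(1/r+h/a)^{-1}$ gives

$$\sum_{j=1}^q\min\Big\{r,\frac a{h_j}\Big\}\ge\frac q2\min\Big\{r,\frac{qa}{h_1+\dots+h_q}\Big\}.\tag{7}$$

Finally, if $0<\tau_i\le T$ and $\tau_{i+1}\ge2\tau_i$, then

$$\sum_i\min\big\{\sqrt{\tau_i},\ \tau_i/H_{1:\lfloor\tau_i\rfloor}\big\}\le12S.\tag{8}$$

Indeed, for $\tau\ge1$ the interval $(\tau/2,\tau]$ contains at least $\tau/3$ integers. The term for $\tau$ is therefore at most six times the part of $S$ indexed by that interval. The terms with $\tau_i<1$ sum to at most $4\le6S$. Note also that $S\ge\frac23\ln T$.

## 3 Adaptive restarts

A *betting rule* with parameter $J$ receives a power of two $\mu\ge1$ and a number $r\in(0,1]$. It places bets until it ends its *epoch* $W$. An epoch cut off by the horizon is called unfinished. As in Algorithm 1, write
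$$c_W=J\mu\min\{r,J\mu/H_W\},\qquad p_W=c_W+\sum_{t\in W}g_t^\top w_t .$$
Thus $c_W$ is the charge for restarting, and $p_W$ is what remains of it after the bets are settled.

**Lemma 3.1.** *There is a rule with $J=1$ that knows $H$ in advance, and a rule with $J=O(\ln\ln T)$ that uses only past curvatures, both with the following properties.*

1. *Sums of $g_t$ over initial segments of an epoch have norm at most $13J\mu$.*
2. *Every finished epoch has $p_W\le7\mu L_{\mu,r}(W)+\mu r/T^2$.*
3. *Every epoch has $p_W\le8J\mu r$.*

*Proof.* Let $W_k$ denote the $k$ rounds beginning at the start of the epoch, with $H_t=0$ beyond the horizon. Abbreviate $L=L_{\mu,r}(W)$. The charge $c_{W_k}$ is nonincreasing in $k$.

*Known curvature.* End the epoch when the gradient sum reaches norm $8\mu$, or after $\mu^2$ rounds. This gives property 1. At the start of the epoch, open an option for each $k=2,4,\dots,\mu^2$, with length $k$, threshold $8\mu$ and stake $2c_{W_{k/2}}$.

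The premium of this option is $4c_{W_{k/2}}e^{-32\mu^2/k}$ if $k\ge8\mu$, and zero otherwise. When $k/2\le|W|$, it is at most $4e^{-30\mu^2/k}\mu L$, as the family $\{W_{k/2}\}$ shows. These premiums sum to at most $\mu L$. When $k/2>|W|$, the stake is at most $2c_W$, and these premiums sum to at most $c_W$.

If the threshold is reached, the option with $k/2<|W|\le k$ earns at least $2c_W$. Hence $p_W\le\mu L$. If the epoch lasts $\mu^2$ rounds, there are no premiums of the second kind and $c_W\le e\mu L$. Hence $p_W\le4\mu L$. An unfinished epoch has $p_W\le\mu L+2c_W$. Since $L\le r$ by (5), properties 2 and 3 follow.

*Online curvature.* Let $J\ge2$ be the least power of two with $2^J\ge\ln T$, and let $k_0=\max\{\mu,\mu^22^{-J}\}$. Divide the first $J\mu^2$ rounds into segments. The first segment is $W_{k_0}$. The others are $W_{2k}\setminus W_k$ for $k=k_0,2k_0,\dots,J\mu^2/2$. There are at most $1+J+\log_2J\le2J$ segments.

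On entering a segment of length $k$, open an option on that segment with threshold $2\mu+2\sqrt{Jk}$. Its stake is $J\mu r$ for the first segment. For the others it is $c_{W_k}$, which is known by then. End the epoch when an option is triggered, or after $J\mu^2$ rounds.

The square roots of the segment lengths sum to at most $3.5\sqrt J\mu$. The gradient sums are therefore bounded by $2J(2\mu+1)+7J\mu\le13J\mu$.

The premium per unit stake is at most $2e^{-2\mu^2/k-2J}$. For the first segment, the premium is zero if $k_0=\mu$. Otherwise it is at most $2Je^{-2J}\mu r/T^2\le\mu r/T^2$. For the later segments we have $k\ge\mu$ and $c_{W_k}\le J^2\mu\min\{r,\mu/H_{W_k}\}$. Their premiums total at most $4J^3e^{-2J}\mu L\le\mu L$.

A triggered option earns at least $c_W$. If instead the epoch lasts $J\mu^2$ rounds, split it into $J$ equal intervals. Then (7) gives $c_W\le2e\mu L$. This proves property 2. Property 3 follows, also for an unfinished epoch, from $L\le Jr$ and $c_W\le J\mu r$. $\square$

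The next theorem gives the upper bound in Theorem 1.1. Together with the lower bound in that theorem, it also gives the upper bound in Theorem 1.2.

**Theorem 3.1.** *With either rule, Algorithm 1 satisfies $\mathcal R_T(P)\le CJ(S+M)$.*

*Proof.* Let $c_i$ and $p_i$ denote the final totals of phase $i$, including any unfinished epoch. The definitions give
$$b_i=m_i\max\big\{P,\ \min\{1,m_i/H_{1:t_i}\}\big\},\qquad b_{i+1}\le4b_i .$$
By the stopping condition and Lemma 3.1, $c_i\le41b_i$ and $p_i\le9b_i$.

We first bound the loss of the anchors $z_t$, applying (3) to each epoch. Suppose an epoch of phase $i$ starts at $s$ and uses the anchor $\bar x_W$ of the preceding epoch. The condition in step 4 gives $c_W=m_i\min\{1,m_i/H_W\}$. By (4) and Lemma 2.1(i),
$$13m_i\|\bar x_W-u_s\|\le13m_iP_W+\tfrac18E_W+338c_W .$$

Every other epoch uses $\bar x_{[1,t_i]}$. It either opens the phase, or follows an epoch with $r_i<1$ and $c_W=m_ir_i=b_i$. So there are at most $40$ such epochs in a phase. By (4), their first terms in (3) total at most $520m_i(P+\bar d_{[1,t_i]})$.

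Now apply Lemma 2.1(ii) with $a_i=520m_i$ and $A_i=2a_i$. Collecting terms,
$$\sum_tg_t^\top(z_t-u_t)\le\tfrac14E+(39+338\cdot41+520+4\cdot520\cdot1040)\sum_ib_i\le\tfrac14E+A\sum_ib_i .$$
The scaled bets of phase $i$ lose exactly $A(p_i-c_i)$. By (2), $R\le A\sum_i(10b_i-c_i)$.

Let $\mathcal A$ be the set of phases that have a successor and end with $p_i\ge b_i$. Any other phase with a successor has $c_i\ge40b_i\ge10b_{i+1}$, so it pays for the next phase. Therefore

$$R\le10A\Big(b_0+\sum_{i\in\mathcal A}b_{i+1}\Big).\tag{9}$$

By (6), $b_0\le J(1+P)\le CJ(S+M)$.

For $i\in\mathcal A$, sum property 2 over the at most $T$ epochs of the phase. Since $\mu_ir_i/T\le b_i/2$, we obtain

$$b_i\le14\mu_iL_{\mu_i,r_i}([1,t_{i+1}]).\tag{10}$$

We use (10) to bound each of the two terms in the maximum defining $b_{i+1}$.

The first term is $m_{i+1}P$, and we may assume $P>0$. We have $r_i\ge\rho$, $b_i=m_iPr_i/\rho$ and $L_{\mu_i,r_i}\le(r_i/\rho)L_{\mu_i,\rho}$. Hence (10) gives $P\le14L_{\mu_i,\rho}([1,T])$, and so $\mu_iP\le14M$. As the $\mu_i$ double, $\sum_{i\in\mathcal A}m_{i+1}P\le56JM$.

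For the second term, (5), (10) and $b_i\ge J\mu_ir_i$ give $t_{i+1}\ge\tau_i:=J4^i/14$. Since $m_{i+1}^2=56J\tau_i$,
$$m_{i+1}\min\{1,m_{i+1}/H_{1:t_{i+1}}\}\le56J\min\{\sqrt{\tau_i},\ \tau_i/H_{1:\lfloor\tau_i\rfloor}\}.$$
By (8), these terms sum to at most $CJS$. Substituting in (9) completes the proof. $\square$

We now evaluate Theorem 1.1 in two cases. The first extends the family of static rates in [2].

**Corollary 3.1.** *If $H_t=\frac12t^{-\alpha}$ with $0\le\alpha\le1$, and $1\le P\le T$, then*
$$V(H,P)=\Theta\big(\min\{\sqrt{TP},\ T^{(1+\alpha)/3}P^{2/3}\}\big).$$

*Proof.* Let $h=\frac12T^{-\alpha}$. The upper bound follows from (6), from $S\le2\sqrt T$, and from $S\le\sum_tt^{-1/3}(ht)^{-1/3}\le3(T/h)^{1/3}$.

For the lower bound, take $\mu=\min\{\sqrt{T/P},(T/(hP))^{1/3}\}\in[1,\sqrt T]$. In the second half of the game $H_t\le2h$. Pack it with intervals of length $\min\{\lceil\mu^2\rceil,\lfloor T/2\rfloor\}$. This gives $L_{\mu,1}([1,T])\ge c\min\{T/\mu^2,T/(h\mu^3)\}\ge cP$, and so $M\ge c\mu P$. $\square$

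The second case has gaps in the curvature.

**Lemma 3.2.** *Let all $H_t\in\{0,\frac12\}$. Suppose the maximal runs of zeros have lengths $k_j\le\ell$ and are separated by at least $2\ell$ rounds. Then for $\mu^2\ge2\ell$,*
$$L_{\mu,1}([1,T])\le4T/\mu^3+\sum_je^{-\mu^2/(2k_j)} .$$

*Proof.* If at least half the rounds of $I$ are curved, then $H_I\ge|I|/4$, and $I$ contributes at most $4|I|/\mu^3$. Any other interval meets exactly one run, by the separation assumption. Those that meet run $j$ have total length at most $2k_j\le\mu^2$. Since $e^{-\mu^2/k}/k$ increases on $(0,\mu^2]$, they contribute at most $e^{-\mu^2/(2k_j)}$ together. $\square$

**Corollary 3.2.** *Let $H$ repeat the pattern of $2\ell$ rounds with $H_t=\frac12$ followed by $\ell$ rounds with $H_t=0$, where $\ell\ge\ln T$ and $3\ell$ divides $T$. Then $V(H,0)=\Theta(\ln T)$ for every such $\ell$, while for $1\le P\le T/\ell$,*
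$$V(H,P)=\Theta\Big(T^{1/3}P^{2/3}+P\sqrt{\ell\,\Gamma}\Big),\qquad\Gamma=\ln\frac{eT}{\ell P}.$$

*Proof.* Since $H_{1:t}\ge t/3$, we have $S=\Theta(\ln T)$. In the definition of $M$, values with $\mu^2\le2\ell\Gamma$ give at most $P\sqrt{2\ell\Gamma}$. By Lemma 3.2, larger values give at most
$$\min\{\mu P,4T/\mu^2\}+\mu(T/\ell)e^{-\mu^2/(2\ell)}\le(4TP^2)^{1/3}+P\sqrt{2\ell\Gamma}.$$
Lowering curvature cannot decrease $V$, so Corollary 3.1 with $\alpha=0$ gives the first term of the lower bound. For the second, take $\mu=\sqrt{\ell\Gamma}\le\ell$ and let $\mathcal I$ consist of the runs of zeros. Then $L_{\mu,1}([1,T])\ge P/(3e)$. $\square$

## 4 Lower bounds

Translate $K$ so that it contains the segment $[-v/2,v/2]$ for a unit vector $v$. Let $\epsilon_t$ be independent uniform signs. We use the losses

$$f_t(x)=-\tfrac12\epsilon_t\,v^\top x+\tfrac{H_t}2\|x-s_tv\|^2,\qquad|s_t|\le\tfrac12,\tag{11}$$

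where $H_t$ and $s_t$ are determined by the earlier signs. These losses are admissible, and the expected total loss of every player is nonnegative. Unless stated otherwise, $s_t=0$.

We also use the standard reverse Chernoff bound (see, e.g., [15]). There is a universal $\kappa\ge1$ such that

$$\Pr(\epsilon_1+\dots+\epsilon_k\ge a)\ge\kappa^{-1}e^{-\kappa a^2/k}\qquad(0\le a\le k).\tag{12}$$

*Proof (of the lower bound in Theorem 1.1).* The bound $V\ge cS$ is essentially that of [3], and we include a short proof along the same lines. Let $\lambda>0$ solve $\lambda=\sum_t(\lambda+H_{1:t})^{-1}$. Splitting $S$ at $t=\lambda^2$ shows that $S\le3\lambda$. Put $\eta_t=\frac18(\lambda+H_{1:t})^{-1}$, so that $\sum_t\eta_t^2\le1/64$. Define
$$s_1=0,\qquad s_{t+1}=s_t+\eta_t\epsilon_t\mathbf 1[|s_t|\le\tfrac14].$$
Then $|s_t|\le\frac38$, and Chebyshev's inequality gives $\Pr(|s_t|\le\frac14)\ge\frac34$. The fixed comparator $s_{T+1}v$ has expected loss at most
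$$-\tfrac38\sum_t\eta_t+\tfrac12\sum_t\eta_t^2H_{1:t}\le-\tfrac5{16}\sum_t\eta_t=-\tfrac5{128}\lambda .$$
Hence $V(H,P)\ge cS$.

Now let $P>0$. Fix $\mu\ge1$ and a family $\mathcal I$ as in the definition of $L_{\mu,\rho}([1,T])$. Let
$$X_I=\min\{\rho,\mu/H_I\}\,\mathbf 1\Big[\sum_{t\in I}\epsilon_t\ge\mu/\kappa\Big],\qquad X=\sum_{I\in\mathcal I}X_I .$$
The comparator sits at $a_Iv$ during $I$, where $a_I=\min\{1,P/X\}X_I/(2\kappa)$, and at $0$ otherwise. It stays in $K$, and its path length is at most $P$.

Since $H_Ia_I\le\mu/(2\kappa)$, its loss on $I$ is at most $-a_I\mu/(4\kappa)$. Its total loss is thus at most $-\mu\min\{X,P\}/(8\kappa^2)$. The $X_I$ are independent and lie in $[0,P]$, so
$$\mathbb E\min\{X,P\}\ge P\,\mathbb E\Big[1-\prod_I(1-X_I/P)\Big]\ge P\big(1-e^{-\mathbb EX/P}\big)\ge\tfrac12\min\{P,\mathbb EX\}.$$
For the best family, (12) gives $\mathbb EX\ge L_{\mu,\rho}([1,T])/\kappa$. Taking the supremum over $\mu$ yields $V\ge cM$. $\square$

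In the next proof the adversary prolongs a flat stretch only while the signs are unusually favorable. The resulting curvature sequence would be easy for a player who saw it in advance.

*Proof (of the lower bound in Theorem 1.2).* Let $\mu$ be a power of two in $[T^{1/3},2T^{1/3})$. Let $N$ be the largest integer with $2^N\le\ln T/(12\kappa)$, so that $N=\Theta(\ln\ln T)$.

The adversary runs *trials*. Each is preceded by $2\mu^2$ rounds with $H_t=\frac12$, and during a trial $H_t=0$. A trial passes through stages $j=N,N-1,\dots,1$, where stage $j$ lasts $k_j=\mu^22^{-j}$ rounds. A stage is passed if its signs sum to at least $\mu$. The trial ends at the first failed stage, and it *succeeds* if all stages are passed. Trials stop after the first success, or when fewer than $3\mu^2$ rounds remain. All remaining rounds have $H_t=\frac12$.

For large $T$ we have $k_j\ge\mu$. By (12), a trial that reaches stage $j$ goes on to succeed with probability at least
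$$\prod_{i\le j}\kappa^{-1}e^{-\kappa2^i}\ge e^{-3\kappa2^j}.$$
In particular, each trial succeeds with probability at least $T^{-1/4}$. There is room for $\lfloor T^{1/3}/12\rfloor$ trials, so some trial succeeds with probability at least $\frac12$.

Consider the comparator that sits at $v/2$ during the successful trial and at $0$ otherwise. Its path length is at most $1$, and its loss is at most $-N\mu/4$. If no trial succeeds, the origin has loss $0$. Therefore $\mathbb E\,\mathcal R_T(1)\ge N\mu/8$.

It remains to show that $\mathbb E\,V(H,1)\le C\mu$. Since $H_{1:t}\ge t/3$, we have $S\le C\ln T$. Let $Z_j$ count the trials that end in stage $j$. Each of them is shorter than $2k_j$. As trials stop at the first success, $\mathbb EZ_j\le e^{3\kappa2^j}$.

Put $\nu_0=4\sqrt\kappa\,\mu$. For $\nu\ge\nu_0$, Lemma 3.2 with $\ell=\mu^2$ gives
$$\nu L_{\nu,1}([1,T])\le\frac{4T}{\nu^2}+\sum_jZ_j\,\nu e^{-\nu^2/(4k_j)}\le4\mu+\nu_0\sum_jZ_je^{-4\kappa2^j},$$
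because each term decreases in $\nu$ on this range. Values $\nu<\nu_0$ contribute at most $\nu_0$ to $M$. Hence $\mathbb EM\le C\mu$, and Theorem 1.1 gives $\mathbb E\,V(H,1)\le C\mu$.

It follows that, for some realization of the signs, the player's expected regret is at least $cN\,V(H,1)$. $\square$

The last lower bound uses an idea from comparator-adaptive learning [16]. A player who never loses much against the origin cannot gain much on a moderately rare event.

*Proof (of the lower bound in Theorem 1.3).* Let $k=\lfloor T/2\rfloor$ and $h=T^{-1/4}$. In the first $T-k$ rounds, take $H_t=\frac12$ and $f_t(x)=\frac14\|x\|^2$. In the last $k$ rounds, use (11) with $H_t=h$. Then $S\le C\ln T$.

Suppose a player guarantees $\mathbb E\,\mathcal R_T(P)\le\gamma V(H,P)$ for all $P$. Let $Y$ be its total loss, averaged over its own randomness, as a function of the signs. The origin has loss $0$, so the guarantee for $P=0$ gives $Y\le B:=C\gamma\ln T$ for all signs. Since $\mathbb EY\ge0$, the nonnegative variable $B-Y$ has mean at most $B$.

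Let $a^2=\ln T/(8\kappa)$. By (12), the last $k$ signs sum to at least $a\sqrt k$ with probability at least $\kappa^{-1}T^{-1/8}$. Some such sequence of signs therefore has $Y\ge-\kappa BT^{1/8}$.

Take $P=a/(2h\sqrt k)$, which is at most $\frac12$ for large $T$. On this sequence, the comparator that moves from $0$ to $Pv$ for the last $k$ rounds has loss at most $-a^2/(8h)$. On the other hand, (6) gives $M\le a^{2/3}/h$. Thus
$$\tfrac18a^2T^{1/4}-C\gamma T^{1/8}\ln T\le C\gamma\big(\ln T+a^{2/3}T^{1/4}\big).$$
For large $T$ this forces $\gamma\ge ca^{4/3}$, which is of order $(\ln T)^{2/3}$. $\square$

## 5 Generalization to an unknown path length

Without $P$, the player does not know how far back to average. It therefore keeps an anchor at every dyadic scale, and chooses among them by a rule of Goldenshluger–Lepski type [17].

Set $\Lambda=80\sqrt{\ln T}$. A *block of level $l$* is an interval $(a2^l,(a+1)2^l]$ with $a\ge0$ an integer. Let $B_l=(2^l,2^{l+1}]$. For $t\in B_\lambda$ and $0\le l\le\lambda$, let $W_l(t)$ be the block of level $l$ just before the one containing $t$. In particular, $W_\lambda(t)=[1,2^\lambda]$. Define
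$$z_t^l=\bar x_{W_l(t)},\qquad r_t^l=\min\{1,\ \Lambda2^{l/2}/H_{W_l(t)}\}.$$
For a power of two $k$, let $z_t^{(k)}=z_t^l$, where $2^l=\min\{k,2^\lambda\}$. In round $1$, all anchors equal one arbitrary point of $K$.

---
**Algorithm 2** Adaptive anchors

---
In round $t\in B_\lambda$ (round $1$ uses only step 3):

1. Compute $\beta^l=\max_{j\le l}(\|z_t^j-z_t^l\|-r_t^j)_+$ for $l\le\lambda$. Let $\hat l$ minimize $\beta^l+r_t^l$.
2. Obtain $z_t$ by moving $z_t^{\hat l}$ a distance $4r_t^\lambda$ toward $z_t^\lambda$, stopping if it arrives.
3. Predict $x_t=\Pi_K(z_t+w_t)$, where $w_t$ is the sum of the following bets.
   - **(a)** On each block $I$ of length less than $T$, an option with threshold $\Lambda\sqrt{|I|}$ and stake $T$.
   - **(b)** For all powers of two $k\in[1,2T)$ and $\eta\in[\frac1T,\frac12]$, the bet $-\eta X_{t-1}\Delta_t$. Here $\Delta_t=z_t-z_t^{(k)}$ and $X_t=T^{-2}\prod_{s\le t}(1+\eta g_s^\top\Delta_s)$.
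   - **(c)** The bet $-16\Lambda\sigma_\lambda2^{-\lambda/2}\sum_{s\in B_\lambda,\,s<t}g_s$, where $\sigma_\lambda=\min\{1,2^{\lambda/2}/H_{1:2^\lambda}\}$.
---

The term $-E/2$ in (2) must now pay for errors at all scales at once. Dividing it among the scales would cost an extra logarithm, which the following maximal inequality avoids. We write $\|\cdot\|_2$ for the $\ell_2$ norm over rounds.

**Lemma 5.1.** *Let $\phi_t=\max_l(\bar d_{W_l(t)}-r_t^l)_+$, with $\phi_1=0$. Then $\|\phi\|_2\le E/\Lambda$.*

*Proof.* For $a>0$, put $\omega_a(W)=\sum_{s\in W}H_s(d_s-a)_+$ and $\omega_a=\omega_a([1,T])$.

Suppose $\phi_t>a$, with the maximum attained at $W=W_l(t)$. Since $\bar d_W\le1$, we have $r_t^l<1$. Hence
$$\omega_a(W)\ge H_W(\bar d_W-a)>H_Wr_t^l=\Lambda\sqrt{|W|}.$$
The maximal blocks $W\subseteq[1,T]$ with $\omega_a(W)>\Lambda\sqrt{|W|}$ are disjoint. Every such $t$ lies in one of them or in the next block of the same level. Therefore
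$$\#\{t:\phi_t>a\}\le2\sum_{W\text{ maximal}}\omega_a(W)^2/\Lambda^2\le2\omega_a^2/\Lambda^2 .$$
Now $a\omega_a\le E/4$ and $\int_0^\infty\omega_a\,da=E/2$. Thus
$$\|\phi\|_2^2=\int_0^\infty2a\,\#\{t:\phi_t>a\}\,da\le\frac{E^2}{2\Lambda^2}.\qquad\square$$

**Theorem 5.1.** *For a power of two $k$, let*
$$F(k)=\sum_I\Lambda\sqrt k\,\min\{1,\Lambda\sqrt k/H_I\},$$
*where $I$ ranges over the blocks of length $k$ contained in $[1,T-1]$. For all $P$ and $k$, Algorithm 2 satisfies*
$$\mathcal R_T(P)\le C\big(\Lambda S+\Lambda\sqrt k\,P+F(k)\big).$$

*Proof.* Since $F(k)=0$ for $k\ge T$, we may assume $k<2T$.

*The bets.* The premiums in (a) total at most $1$. Each sequence of bets in (b) loses exactly $T^{-2}-X_T$, where $X_T>0$, and there are at most $T^2$ of them. Let $\theta_l$ be the sum of $g_t$ over $B_l\cap[1,T]$. Expanding $\|\theta_l\|^2$ shows that the bets (c) on $B_l$ lose at most

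$$8\Lambda\sigma_l\big(2^{l/2}-2^{-l/2}\|\theta_l\|^2\big)\le16\Lambda\sigma_l\big(2^{l/2}-\|\theta_l\|\big).$$

By (8), $\sum_{2^l<T}\sigma_l2^{l/2}\le12S$. Hence

$$\sum_tg_t^\top w_t\le C\Lambda S-16\Lambda\sum_l\sigma_l\|\theta_l\|.\tag{13}$$

If an option is triggered, or some $X_T\ge T$, we may subtract $T$ from the right side. As $\sum_tg_t^\top(z_t-u_t)\le T$, the theorem then follows from (2). Assume from now on that neither happens.

Since $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, the inequality $X_T<T$ gives $\sum_tg_t^\top\Delta_t\le\eta\|\Delta\|_2^2+3\ln T/\eta$. We have $\|\Delta\|_2\le\sqrt T$, so the best $\eta$ in the grid yields

$$\sum_tg_t^\top\Delta_t\le5\sqrt{\ln T}\,\|\Delta\|_2+6\ln T=\tfrac\Lambda{16}\|\Delta\|_2+6\ln T.\tag{14}$$

*The distance from $z_t$ to $z_t^{(k)}$.* Let $t\in B_\lambda$ and $2^l=\min\{k,2^\lambda\}$. Let $\pi_t$ be the distance the comparator travels between rounds $\max\{1,t-2k\}$ and $t$. By (4), $\|z_t^j-u_t\|\le r_t^j+\phi_t+\pi_t$ for $j\le l$. Therefore $\beta^l\le r_t^l+2\phi_t+2\pi_t$.

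The distance $\|z_t^{\hat l}-z_t^l\|$ is at most $\beta^l+r_t^{\hat l}$ if $\hat l\le l$, and at most $\beta^{\hat l}+r_t^l$ otherwise. By the choice of $\hat l$, in both cases
$$\|z_t^{\hat l}-z_t^l\|\le2(\beta^l+r_t^l)\le4(r_t^l+\phi_t+\pi_t).$$
If $t\le k$, then $l=\lambda$, and step 2 removes the term $4r_t^l$. If $t>k$, step 2 adds at most $4r_t^\lambda$. Thus
$$\|\Delta_t\|\le4\phi_t+4\pi_t+4(r_t^l+r_t^\lambda)\mathbf 1[t>k].$$

We bound the $\ell_2$ norms of these terms. Lemma 5.1 handles $\phi$, and $\|\pi\|_2^2\le P\sum_t\pi_t\le2kP^2$. Summing over blocks of length $k$ bounds the norm of $r_t^l\mathbf 1[t>k]$ by $F(k)/\Lambda$.

If $2^\lambda=qk<T$ with $q\ge1$, apply (7) to the first $q$ blocks of length $k$. This shows that $2^{\lambda/2}r_t^\lambda\le2F(k)/(\Lambda\sqrt q)$ for $t\in B_\lambda$. Summing over $\lambda$ bounds the norm of $r_t^\lambda\mathbf 1[t>k]$ by $7F(k)/\Lambda$. So (14) becomes

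$$\sum_tg_t^\top(z_t-z_t^{(k)})\le\tfrac14E+C\big(\Lambda\sqrt k\,P+F(k)+\ln T\big).\tag{15}$$

*The regret of $z_t^{(k)}$.* This sequence is constant on each $B_l$ with $2^l<k$, and on each later block of length $k$. No option was triggered, so (3) applies to each such block $I$ with $m=\Lambda\sqrt{|I|}$.

By (4) and Lemma 2.1(i), the later blocks contribute at most $3\Lambda\sqrt k\,P+\frac18E+2F(k)$.

The early blocks contribute at most $C\Lambda\sqrt k\,P+\sum_{2^l<k}\|\theta_l\|\,\bar d_{[1,2^l]}$. Lemma 2.1(ii), with $a_l=\|\theta_l\|$ and $A_l=4\Lambda2^{l/2}$, bounds the last sum by $\frac18E+16\Lambda\sum_l\sigma_l\|\theta_l\|$. Round $1$ contributes at most $1$.

Add these contributions to (13) and (15), and substitute in (2). The terms in $\|\theta_l\|$ cancel, and so do the terms in $E$. Since $\ln T\le CS$, the theorem follows. $\square$

*Proof (of the upper bound in Theorem 1.3).* If $P=0$, take $k\ge T$ in Theorem 5.1. Otherwise, choose a power of two $\mu\in[3M/P,6M/P)$. By (6), $\mu\ge1$. Since $\mu P>M$, the definition of $M$ forces $L_{\mu,\rho}([1,T])\le M/\mu$. Summing over the blocks $I'\subseteq[1,T]$ of length $\mu^2$,
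$$\sum_{I'}\min\{\rho,\mu/H_{I'}\}\le eM/\mu<P.$$
If $\rho=P$, no term of this sum can equal $\rho$. In all cases, therefore, the inequality remains true with $\rho$ replaced by $1$.

Choose a power of two $q\in[\Lambda^{2/3},2\Lambda^{2/3})$ and let $k=q\mu^2$. Then $\Lambda\sqrt k\le q^2\mu$, so $\Lambda\sqrt k\,P\le6q^2M$. By (7), each term of $F(k)$ is at most
$$q^3\mu\min\{1,q\mu/H_I\}\le2q^2\mu\sum_{I'\subseteq I}\min\{1,\mu/H_{I'}\}.$$
Hence $F(k)\le2eq^2M$. Since $q^2\le4\Lambda^{4/3}$, Theorem 5.1 gives
$$\mathcal R_T(P)\le C\big(\sqrt{\ln T}\,S+(\ln T)^{2/3}M\big),$$
and Theorem 1.1 completes the proof. $\square$
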